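# An elementary proof of the oracle inequality for the ridge estimator in multiplicative deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ridge estimator of a density on $\mathbb R_+$ observed under multiplicative noise, with the ridge parameter selected by a Goldenshluger–Lepski rule. Brenner Miguel derived its oracle inequality from Talagrand's concentration inequality. We give a short proof that quotes no concentration inequality. Pythagoras' theorem bounds the stochastic error by the empirical penalty and one real martingale, and a Taylor expansion controls the martingale. The argument needs three moments instead of five, and it lowers the admissible penalty constant from 72 to 5.

*Keywords:* density estimation, multiplicative deconvolution, Mellin transform, ridge estimator, oracle inequality, martingale.

*2020 MSC:* Primary 62G05; secondary 62G07, 60G42.

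## 1. Introduction

Let $X$ and $U$ be independent positive random variables with densities $f$ and $g$, of which only $g$ is known. We want to recover $f$ from independent copies $Y_1,\dots,Y_n$ of $Y=XU$, whose density is
$$f_Y(y)=\int_0^\infty f(x)g(y/x)x^{-1}\,dx,\qquad y>0 .$$

For this problem, the author of [2] constructed a ridge estimator and a data-driven choice of its parameter. The main result, [2, Theorem 3], says that the selected estimator attains the best bias-variance compromise, up to a constant factor and a remainder of order $1/n$. Its proof writes the stochastic error as the supremum of an empirical process and splits this process at a level depending on $n$. Talagrand's inequality is then applied to the bounded part.

This note proves the result from Plancherel's identity, Pythagoras' theorem and elementary inequalities for real numbers. No result of [2] is used.

### 1.1. Related works

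For uniform $U$, the model is the multiplicative censoring model of [17]. Mellin transform estimators were studied in [1] for the pointwise risk and in [4] for the global risk; see also the thesis [3]. Ridge regularisation comes from additive deconvolution [8], and the selection rule is a version of the one in [7].

We know of no proof of [2, Theorem 3] other than the original one. Comparable $\mathbb L^2$ oracle inequalities are usually derived from Talagrand's inequality [11, 16], as in [12] and recently [15], or from concentration inequalities for $U$-statistics, as in [13]. For Hilbert-valued martingales with bounded increments, [9] proves a Bernstein inequality that separates the trace of the covariance from its operator norm, using a potential built on Fredholm determinants.

The idea of dominating a norm pathwise by a real martingale is taken from Rakhlin and Sridharan [14], who obtain such inequalities from regret bounds for online mirror descent. Our Lemma 1 is a Hilbert space variant with constant one and no step sizes. We have not seen it in this form. It is also related to the reduction of Hilbert-valued martingales to the plane in [10]. Clipping large increments goes back to [6], and the exponential martingale computation to [5]. The comparison step in the proof of Theorem 1 is the usual one for the rule of [7]. Proposition 1 and the variance bound (C.2) occur in [2] and are proved again here.

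### 1.2. Organisation

The rest of Section 1 defines the estimator. Section 2 treats a fixed ridge parameter, and Section 3 states the oracle inequality. Appendix A contains the pathwise inequality, and Appendices B and C contain the proofs of Sections 2 and 3. Appendix D is not needed for the proof. It justifies two corrections to the wording of [2].

### 1.3. The ridge estimator

Fix $c\in\mathbb R$ and write
$$\|h\|^2:=\int_0^\infty|h(x)|^2x^{2c-1}dx,\qquad \|H\|_{\mathbb R}^2:=\int_{\mathbb R}|H(t)|^2dt$$
for the norms of $\mathbb L^2(\mathbb R_+,x^{2c-1})$ and $\mathbb L^2(\mathbb R)$. Let $\|g\|_{\infty,x^{2c-1}}$ be the essential supremum of $x^{2c-1}g(x)$. We assume throughout that
$$f\in\mathbb L^2(\mathbb R_+,x^{2c-1}),\qquad \sigma_c:=\mathbb E\,Y^{2(c-1)}<\infty .$$

*Mellin transform.* The substitution $x=e^z$ turns $\mathcal M_c[h](t):=\int_0^\infty x^{c-1+it}h(x)\,dx$ into a Fourier transform. Hence $\mathcal M_c$ extends to an isomorphism between the two spaces above, and Plancherel's identity reads $\|h\|^2=(2\pi)^{-1}\|\mathcal M_c[h]\|_{\mathbb R}^2$. By independence of $X$ and $U$, the empirical transform
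$$\widehat{\mathcal M}_c(t):=n^{-1}\sum_{j=1}^nY_j^{c-1+it}$$
has mean $\mathcal M_c[f](t)\,\mathcal M_c[g](t)$. As in [2], we suppose that for some $c_g,C_g,\gamma>0$,
$$c_g(1+t^2)^{-\gamma/2}\le|\mathcal M_c[g](t)|\le C_g(1+t^2)^{-\gamma/2},\qquad t\in\mathbb R. \tag{G1}$$

*Ridge estimator.* Fix $r\ge0$ with $\gamma(r+1)>1$. Under (G1), this is the integrability condition under which [2] defines the estimator. For $k\ge1$ put
$$\varphi_k:=\big(1\wedge k|\mathcal M_c[g]|\big)^{r+2},\qquad \mathrm R_k:=\frac{\varphi_k}{\mathcal M_c[g]},\qquad \widehat f_k:=\mathcal M_c^{-1}\big[\widehat{\mathcal M}_c\mathrm R_k\big].$$
This is the estimator $\widehat f_{k,0,r}$ of [2]. Its mean is $f_k:=\mathcal M_c^{-1}[\varphi_k\mathcal M_c[f]]$. The filter $\varphi_k$ takes values in $[0,1]$, is non-decreasing in $k$, and equals $1$ outside $G_k:=\{t:|\mathcal M_c[g](t)|<1/k\}$.

The letter $C$ denotes positive constants that may change from one occurrence to the next. They depend only on $c_g,C_g,\gamma,r$ and, in connection with Section 3, on $\|g\|_{\infty,x^{2c-1}}$.

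## 2. Minimax theory

The bias and the variance are measured by
$$B(k):=\|\mathbf 1_{G_k}\mathcal M_c[f]\|_{\mathbb R}^2,\qquad V(k):=\sigma_c\|\mathrm R_k\|_{\mathbb R}^2\,n^{-1}.$$

**Proposition 1.** *For every $k\ge1$:*

*(i) $\|f-f_k\|^2\le B(k)/(2\pi)$ and $\mathbb E\|\widehat f_k-f\|^2\le(B(k)+V(k))/(2\pi)$;*

*(ii) $|\mathrm R_k|\le k$ and $C^{-1}k^{2+1/\gamma}\le\|\mathrm R_k\|_{\mathbb R}^2\le Ck^{2+1/\gamma}$.*

For $s,L>0$, let $\mathbb D_c^s(L)$ be the Mellin–Sobolev class of densities with $\|(1+t^2)^{s/2}\mathcal M_c[f]\|_{\mathbb R}^2\le L$ and $\mathbb E X^{2(c-1)}\le L$. On $G_k$ we have $(1+t^2)^{\gamma/2}>c_gk$. So on this class
$$B(k)+V(k)\le L(c_gk)^{-2s/\gamma}+CL\,\mathbb E\big(U^{2(c-1)}\big)\,k^{2+1/\gamma}n^{-1}. \tag{1}$$
The choice $k_o:=n^{\gamma/(2s+2\gamma+1)}$ gives the rate $n^{-2s/(2s+2\gamma+1)}$, which is the upper bound of [2, Theorem 1]. The matching lower bound is quoted in [2] from other work and plays no role here.

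## 3. Data-driven method

Since $k_o$ depends on the unknown $s$, the parameter is selected from the sample. Let $\mathcal K_n:=\{k\in\mathbb N:\|\mathrm R_k\|_{\mathbb R}^2\le n\}$. This set is finite, and we assume it is non-empty so that the rule is defined. For constants $\chi_2\ge\chi_1>0$ set
$$\widehat\sigma_c:=n^{-1}\sum_{j=1}^nY_j^{2(c-1)},\qquad \widehat V(k):=2\widehat\sigma_c\|\mathrm R_k\|_{\mathbb R}^2\,n^{-1},$$
$$\widehat A(k):=\max_{k'\in\mathcal K_n}\Big(\|\widehat f_{k'}-\widehat f_{k'\wedge k}\|^2-\chi_1\widehat V(k')\Big)_+,\qquad \widehat k\in\operatorname*{arg\,min}_{k\in\mathcal K_n}\big(\widehat A(k)+\chi_2\widehat V(k)\big).$$

**Theorem 1.** *Let $c\in\mathbb R$ and $f\in\mathbb L^2(\mathbb R_+,x^{2c-1})$. Suppose that (G1) holds, that $\|g\|_{\infty,x^{2c-1}}<\infty$ and that $\mu_c:=\mathbb E\,Y^{3(c-1)}<\infty$. If $\chi_2\ge\chi_1\ge5$, then*
$$\mathbb E\|\widehat f_{\widehat k}-f\|^2\le(8\chi_2+1)\min_{k\in\mathcal K_n}\Big(\|\mathbf 1_{G_k}\mathcal M_c[f]\|_{\mathbb R}^2+V(k)\Big)+\frac{C\mu_c^2}{\sigma_c^2\,n}.$$

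**Remark 1.** Hölder's inequality gives $\mu_c^2/\sigma_c^2\le(\mathbb E\,Y^{5(c-1)}/\sigma_c)^{2/3}$. Thus Theorem 1 contains the result proved as Theorem 3 in [2], which assumes $\mathbb E\,Y^{5(c-1)}<\infty$ and $\chi_1\ge72$. In two places the wording of [2] differs from its proof, and we follow the proof.

(a) The definition of $\widehat A(k)$ is printed there with $\widehat V(k)$, whereas the proof uses the usual $\widehat V(k')$.

(b) The remainder constant obtained in [2, Lemma 3] depends on $\sigma_c$, as ours does, although the theorem does not list $\sigma_c$.

Appendix D shows that the statement is false without either correction.

**Corollary 1.** *Under the assumptions of Theorem 1, every $f\in\mathbb D_c^s(L)$ satisfies*
$$\mathbb E\|\widehat f_{\widehat k}-f\|^2\le C'n^{-2s/(2s+2\gamma+1)},$$
*where $C'$ depends only on $c,L,s,r,g,\chi_2$ and $\mu_c/\sigma_c$.*

To see this, insert (1) with $k=\lfloor k_o\rfloor$ into Theorem 1. By Proposition 1(ii), this $k$ belongs to $\mathcal K_n$ for all but finitely many $n$. For the remaining $n$, take $k=1$.

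## Conclusion

The stochastic error is a norm in a Hilbert space, so it is enough to test each new observation in one direction, that of the current partial sum. The orthogonal components contribute at most the sum of the squared lengths of the summands, and this is the quantity that the penalty $\widehat V$ measures. What remains is a real martingale whose variance is of order at most $k^{-1/\gamma}$. This replaces the supremum over the unit ball, the splitting of the empirical Mellin transform and Talagrand's inequality. The penalty also absorbs the squares of the large observations, which is why three moments suffice.

## Appendix A. Preliminary

**Lemma 1.** *Let $x_1,\dots,x_n$ be vectors in a non-trivial real Hilbert space with norm $|\cdot|$. There are unit vectors $u_1,\dots,u_n$, with $u_j$ a measurable function of $x_1,\dots,x_{j-1}$ only, such that*
$$\Big|\sum_{j=1}^nx_j\Big|\le\Big|\sum_{j=1}^n\langle u_j,x_j\rangle\Big|+\Big(\sum_{j=1}^n|x_j|^2\Big)^{1/2}.$$

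*Proof.* Write $S_j:=\sum_{i\le j}x_i$, $m_j:=\sum_{i\le j}\langle u_i,x_i\rangle$ and $d_j:=|S_j|-|m_j|$. Recursively, let $u_j:=\pm S_{j-1}/|S_{j-1}|$, with the plus sign if and only if $m_{j-1}\ge0$. If $S_{j-1}=0$, let $u_j$ be a fixed unit vector. In all cases $S_{j-1}-m_{j-1}u_j=\pm d_{j-1}u_j$, so
$$S_j-m_ju_j=\pm d_{j-1}u_j+\big(x_j-\langle u_j,x_j\rangle u_j\big).$$
The two terms on the right are orthogonal. Hence
$$d_j^2\le|S_j-m_ju_j|^2\le d_{j-1}^2+|x_j|^2 .$$
Since $d_0=0$, summing over $j$ proves the claim. ∎

## Appendix B. Proofs of Section 2

*Proof of Proposition 1.* Part (i) follows from Plancherel's identity and the bias-variance decomposition, because $0\le1-\varphi_k\le\mathbf 1_{G_k}$ and $\mathbb V\mathrm{ar}\,\widehat{\mathcal M}_c(t)\le\sigma_c/n$.

For (ii), write $|\mathrm R_k|=k\,\psi(k|\mathcal M_c[g]|)$ with $\psi(x):=x^{r+1}\wedge x^{-1}\le1$. Then $|\mathrm R_k|\le k$, and
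$$\|\mathrm R_k\|_{\mathbb R}^2=k^{2+1/\gamma}\int_{\mathbb R}\psi^2\big(k|\mathcal M_c[g](k^{1/\gamma}v)|\big)\,dv .$$
By (G1), the integrand is at most $1\wedge(C_g|v|^{-\gamma})^{2(r+1)}$, which is integrable. For $v\in[1,2]$, the argument of $\psi$ lies in $[5^{-\gamma/2}c_g,\,C_g]$, where $\psi$ is bounded away from zero. ∎

## Appendix C. Proofs of Section 3

The theorem rests on the following bound, which we prove afterwards.

**Lemma 2.** *Under the assumptions of Theorem 1, the random variable*
$$Z:=\max_{k\in\mathcal K_n}\big(2\|\widehat f_k-f_k\|^2-5\widehat V(k)\big)_+$$
*satisfies $\mathbb EZ\le C\mu_c^2/(\sigma_c^2n)$.*

*Proof of Theorem 1.* Fix $k\in\mathcal K_n$. The definitions of $\widehat A$ and $\widehat k$, together with $\chi_1\le\chi_2$, give
$$\|\widehat f_{\widehat k}-\widehat f_k\|^2\le\widehat A(k\wedge\widehat k)+\chi_1\widehat V(k\vee\widehat k)\le2\big(\widehat A(k)+\chi_2\widehat V(k)\big). \tag{C.1}$$
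For $k'>k$ we have $0\le\varphi_{k'}-\varphi_k\le\varphi_{k'}\wedge(1-\varphi_k)$. Split $\widehat f_{k'}-\widehat f_k$ into its centred part and its mean. Plancherel's identity then gives
$$\|\widehat f_{k'}-\widehat f_k\|\le\|\widehat f_{k'}-f_{k'}\|+\|f-f_k\| .$$
As $\chi_1\ge5$, it follows that $\widehat A(k)\le Z+2\|f-f_k\|^2$. With (C.1) we obtain
$$\|\widehat f_{\widehat k}-f\|^2\le2\|\widehat f_k-f\|^2+8\|f-f_k\|^2+4\chi_2\widehat V(k)+4Z .$$
By Proposition 1(i) and $\mathbb E\widehat V(k)=2V(k)$, the expectation of the right-hand side is at most $\frac5\pi B(k)+(\frac1\pi+8\chi_2)V(k)+4\,\mathbb EZ$. Lemma 2 finishes the proof. ∎

*Proof of Lemma 2.* Put
$$w_j:=\frac{Y_j^{c-1}}{\sqrt{n\sigma_c}},\qquad q:=\sum_{j=1}^nw_j^2=\frac{\widehat\sigma_c}{\sigma_c},\qquad \delta:=n\,\mathbb Ew_1^3 .$$
Then $\mathbb Eq=1$ and $\delta^2=\mu_c^2/(\sigma_c^3n)$, so we must show that $\mathbb EZ\le C\sigma_c\delta^2$. Jensen's inequality gives $\delta^2\ge1/n$.

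Regard $\mathbb L^2(\mathbb R)$ as a real Hilbert space with $\langle u,v\rangle:=\operatorname{Re}\int\overline u\,v$. For fixed $k\in\mathcal K_n$ define
$$\eta_j(t):=w_jY_j^{it}\,\frac{\mathrm R_k(t)}{\|\mathrm R_k\|_{\mathbb R}},\qquad S:=\sum_{j=1}^n(\eta_j-\mathbb E\eta_j).$$
In this notation,
$$\|\eta_j\|_{\mathbb R}=w_j,\qquad 2\|\widehat f_k-f_k\|^2=\pi^{-1}V(k)\|S\|_{\mathbb R}^2,\qquad \widehat V(k)=2qV(k).$$

*Step 1: the variance in one direction.* We claim that every unit vector $u$ satisfies
$$n\,\mathbb E\langle u,\eta_1\rangle^2\le Ck^{-1/\gamma}. \tag{C.2}$$
Since $\mathbb EU^{2(c-1)}\ge\mathcal M_c[g](0)^2\ge c_g^2$, the formula for $f_Y$ yields
$$y^{2c-1}f_Y(y)\le\|g\|_{\infty,x^{2c-1}}\,\mathbb EX^{2(c-1)}\le C\sigma_c .$$
Let $F(z):=\int e^{itz}\mathrm R_k(t)\overline{u(t)}\,dt$. Plancherel's identity and $|\mathrm R_k|\le k$ give $\|F\|_{\mathbb R}^2\le2\pi k^2$. Therefore
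$$n\,\mathbb E\langle u,\eta_1\rangle^2\le\frac1{\sigma_c\|\mathrm R_k\|_{\mathbb R}^2}\int_0^\infty y^{2c-1}f_Y(y)\,|F(\log y)|^2\,\frac{dy}y\le\frac{Ck^2}{\|\mathrm R_k\|_{\mathbb R}^2},$$
and Proposition 1(ii) gives (C.2).

*Step 2: reduction to real variables.* Apply Lemma 1 to $x_j:=\eta_j-\mathbb E\eta_j$ and set $D_j:=\langle u_j,\eta_j\rangle$. Let $\mathbb E_{j-1}$ denote conditional expectation given $Y_1,\dots,Y_{j-1}$. These variables determine $u_j$, so $\langle u_j,x_j\rangle=D_j-\mathbb E_{j-1}D_j$. Since $n\|\mathbb E\eta_1\|_{\mathbb R}^2\le n\mathbb Ew_1^2=1$, the triangle inequality gives $(\sum_j\|x_j\|_{\mathbb R}^2)^{1/2}\le\sqrt q+1$.

Fix $p:=4+1/\gamma$ and $\beta:=1/(2p\gamma)$, and define
$$N^\pm:=\sum_{j=1}^n\big((\pm D_j)\wedge\beta\mp\mathbb E_{j-1}D_j\big),\qquad \rho_k:=\big((N^+\vee N^-)-1\big)_+,\qquad T:=\sum_{j=1}^n(w_j-\beta)_+ .$$
Because $|D_j|\le w_j$, we have $\pm\sum_j\langle u_j,x_j\rangle\le N^\pm+T\le1+\rho_k+T$. Lemma 1 and the Cauchy–Schwarz inequality now give
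$$\|S\|_{\mathbb R}^2\le(\sqrt q+T+\rho_k+2)^2\le7\,(q+T^2+\rho_k^2+1)\le7\,(4q+\Gamma+\rho_k^2),$$
where $\Gamma:=(T^2-q)_++(1-2q)_+$ does not depend on $k$. Using $28/\pi<10$, $7/\pi<3$ and $V(k)\le\sigma_c$ on $\mathcal K_n$, we conclude that
$$Z\le3\sum_{k\in\mathcal K_n}V(k)\rho_k^2+3\sigma_c\Gamma . \tag{C.3}$$

*Step 3: the first term of (C.3).* Let $\lambda:=p\log(ek)$. Then $e^{\lambda\beta}=(ek)^{1/(2\gamma)}$, so $\lambda^2e^{\lambda\beta}k^{-1/\gamma}\le C$ uniformly in $k$. Taylor's formula, with $x\wedge\beta\le x$ and $|x\wedge\beta|\le|x|$, gives
$$e^{\lambda(x\wedge\beta)}\le1+\lambda x+\tfrac12\lambda^2e^{\lambda\beta}x^2,\qquad x\in\mathbb R .$$
By (C.2) we have $\mathbb E_{j-1}D_j^2\le Ck^{-1/\gamma}/n$. Hence
$$\mathbb E_{j-1}\,e^{\lambda((\pm D_j)\wedge\beta)}\le\exp\big(\pm\lambda\,\mathbb E_{j-1}D_j+C/n\big).$$
Conditioning successively for $j=n,\dots,1$ yields $\mathbb Ee^{\lambda N^\pm}\le C$. As $\lambda\ge2$, we have $(x_+)^2\le e^{\lambda x}$, and so $\mathbb E\rho_k^2\le Ce^{-\lambda}\le Ck^{-p}$. By Proposition 1(ii),
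$$\sum_{k\in\mathcal K_n}V(k)\,\mathbb E\rho_k^2\le\frac{C\sigma_c}n\sum_{k\ge1}k^{-2}\le C\sigma_c\delta^2 .$$

*Step 4: the second term of (C.3).* The diagonal terms of $T^2$ sum to at most $q$. By independence and $(w-\beta)_+\le w^3/\beta^2$,
$$\mathbb E(T^2-q)_+\le\big(n\,\mathbb E(w_1-\beta)_+\big)^2\le\delta^2/\beta^4 .$$
Next, $e^{-x}\le1-x+x^{3/2}$ for $x\ge0$. With $\theta:=1/(4\delta^2)$, independence gives $\mathbb Ee^{-\theta q}\le\exp(-\theta+\theta^{3/2}\delta)=e^{-\theta/2}$. Consequently
$$\mathbb E(1-2q)_+\le\frac2\theta\,\mathbb Ee^{\theta(1/2-q)}\le8\delta^2 .$$
Thus $\mathbb E\Gamma\le C\delta^2$, and (C.3) proves the lemma. ∎

## Appendix D. Complements to Remark 1

Let $\chi_1=\chi_2=72$, $K:=\max\mathcal K_n$ and $n\to\infty$. Proposition 1(ii) gives $K\asymp n^{\gamma/(2\gamma+1)}$ and $\|\mathrm R_K\|_{\mathbb R}^2\asymp n$.

*(a) With $\widehat V(k)$ in place of $\widehat V(k')$, the estimator is inconsistent.* Take $c=1$, so that $q=\sigma_c=1$. By monotonicity of the filters, the criterion becomes $\|\widehat f_K-\widehat f_k\|^2\vee144V(k)$. Its first entry is strictly decreasing in $k$.

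Let $k\to\infty$ along a deterministic sequence with $k\le K$. With $x_j$ as in Step 2, (C.2) gives $n\|\mathbb E\eta_1\|_{\mathbb R}^2\to0$, and hence $\sum_j\|x_j\|_{\mathbb R}^2\to1$. It also gives $\mathbb E(\sum_{i\ne j}\langle x_i,x_j\rangle)^2\le Ck^{-1/\gamma}$. Therefore
$$\|\widehat f_k-f_k\|^2=V(k)/(2\pi)+o_{\mathbb P}(1),\qquad\text{while}\qquad\|f-f_k\|\to0 .$$

Apply this to $K$ and to $\ell:=\lfloor\varepsilon K\rfloor$, for a small fixed $\varepsilon>0$. With probability tending to one, $\|\widehat f_K-\widehat f_\ell\|^2>144V(\ell)$, which forces $\widehat k\ge\ell$. Monotonicity of the filters then gives
$$\|\widehat f_{\widehat k}-f\|\ge\|\widehat f_\ell-f_\ell\|-\|f-f_\ell\| .$$
Since $V(\ell)\asymp1$, the risk stays bounded away from zero, although the oracle bound tends to zero.

*(b) The remainder constant cannot depend on $f$ through the fifth moment alone.* Take $c=r=2$, $d:=2000$ and $\gamma:=3d$. Let $U$ be a product of $\gamma$ independent uniform variables on $(0,1)$. Then $\mathcal M_2[g](t)=(2+it)^{-\gamma}$, and $x^3g(x)$ is bounded.

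Replacing $X$ by $aX$ leaves the minimisers of the criterion unchanged and multiplies the loss, $B$ and $V$ by $a^2$. A remainder constant depending only on $\mathbb EY^5$, $g$ and $r$ could therefore be taken proportional to $(\mathbb EY^5)^{2/5}$.

Let $X=\zeta X_0$, where $X_0$ is uniform on $(0,2)$ and, independently, $\zeta=1$ with probability $1/n$ and $\zeta=n^{-2}$ otherwise. Then $\|f\|$, $\sigma_2$ and $\mathbb EY^5$ are all $O(1/n)$. Taking $k=1$ in the supposed oracle inequality bounds the risk by $O(n^{-7/5})$.

Put $h:=K^{-2/\gamma}$. Consider the event that exactly $d$ observations have $\zeta=1$ and that all of these lie in $[1,1+h]$. Its probability is of order $h^d\asymp n^{-2d/(6d+1)}\ge n^{-1/3}$. Uniformly on this event,
$$n\widehat\sigma_2=d+o(1),\qquad |n\widehat{\mathcal M}_2(t)-d|=O\big(1\wedge h(1+|t|)\big)+O(1/n).$$
Let $\tau:=\|\mathrm R_K\|_{\mathbb R}^2/n^2\asymp1/n$. The substitution of Appendix B and dominated convergence give $\|\widehat f_K\|^2=(d^2/(2\pi)+o(1))\tau$. Since $\widehat A(K)=0$, (C.1) gives $\|\widehat f_{\widehat k}-\widehat f_K\|^2\le(288d+o(1))\tau$.

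Now $d^2/(2\pi)>288d$ and $\|f\|^2=o(\tau)$, so the loss on this event is at least of order $1/n$. The risk is thus at least of order $n^{-4/3}$, which contradicts the bound $O(n^{-7/5})$.
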